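# Spectral Ceilings: How Much Predictive Information a Gaussian JEPA Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

DT-JEPA (Ni et al., 2026) trains a Gaussian predictor of a future representation and justifies its loss by a variational lower bound on mutual information. Since the target encoder is learned, one may hope that a good enough encoder makes this bound tight. We determine how far it can be pushed. Let $\rho$ be the maximal correlation between history and future, and let $r$ be the information that a $d$-dimensional target representation keeps about the future. We prove that 1) the bound is $O(\rho^2r\log(e+d/r))$ for the diagonal predictor of DT-JEPA; and 2) it is at most $24\rho^2r\log(en)$ for every Gaussian predictor in every dimension, provided each future has probability at least $1/n$. Both ceilings are attained up to constants. Over doubly stochastic chains with $n=2^m$ symbols and at most $\Delta\le n/2$ successors per symbol, and for $d\ge m$, the worst-case value of the optimized bound is $\Theta(\min\{1,w/\Delta\}\log n)$. Here $w$ is $1$ for constant covariance, $\log(e+\min\{d,n\}/\log n)$ for diagonal covariance, and $\log n$ for full covariance. In particular, some trajectory distributions carry $(1-o(1))\log n$ nats of predictive information, while every encoder and Gaussian predictor certify only $O(1/\log n)$ nats.

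## 1 Introduction

Joint-embedding predictive architectures (JEPAs) predict a learned representation of the future from the past. Probabilistic versions replace the point prediction by a density, usually a Gaussian whose mean and variance depend on the history. VJEPA (Huang, 2026a, Theorem 4) and DT-JEPA (Ni et al., 2026, Theorem 1) both support this design with the inequality of Barber and Agakov (2003). It says that the expected log-likelihood plus the entropy of the target is a lower bound on predictive information.

Two intuitions about this bound conflict. A Gaussian is unimodal, so it fits branching futures badly (Huang, 2026b). But the encoder is free to rearrange the futures in as many dimensions as it likes, so the modes need not stay apart. An example with a fixed target cannot decide between them. We therefore ask: *after optimizing over all encoders, how much predictive information can a Gaussian predictor certify?*

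Each intuition turns out to hold in its own regime. First, we bound the certified information in terms of maximal correlation (Theorem 1). The covariance may depend on the history, and the representation need not have a Gaussian marginal. Second, we construct encoders that attain these ceilings. This gives the worst-case optimum over doubly stochastic chains with bounded branching, up to universal constants (Theorem 2). Finally, we locate the threshold (Corollaries 1 and 2). On such chains with $n$ symbols, the bound can always be made asymptotically tight if each symbol has $o(\log n)$ successors. With $\omega(\log^2n)$ successors it can vanish for all encoders at once.

The closest earlier limit is due to Painsky and Tishby (2017). It assumes Gaussian marginals and a jointly Gaussian model, and it grows with the latent dimension. Theorem 1(c) has none of these restrictions. Appendix A discusses related work.

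## 2 Preliminaries

Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 2.1 The Variational Bound and Gaussian Predictors

Let $X$ be the history and $Y$ the future, both with values in standard Borel spaces. An *encoder* produces $F\in\mathbb R^d$ from $Y$ and independent noise, so $X-Y-F$ is a Markov chain. Throughout, $F$ has a finite second moment and a finite differential entropy $h(F)$. Its *rate* is $r=I(F;Y)$.

A *predictor* assigns a density $q_x=\mathcal N(\mu_x,\Sigma_x)$ to each history $x$. The assignment is an arbitrary measurable map, so it includes any history encoder. We distinguish three types:

- **Constant:** $\Sigma_x$ does not depend on $x$. This covers squared-error prediction.
- **Diagonal:** $\Sigma_x$ is diagonal and may depend on $x$. This is the DT-JEPA predictor.
- **Full:** $\Sigma_x$ is any positive definite matrix.

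The right-hand side of Theorem 1 of Ni et al. (2026) is
$$\mathcal B=h(F)+\mathbb E\log q_X(F)=h(F)-\mathcal L_{\rm JEPA}.$$
It satisfies $\mathcal B\le I(F;X)\le\min\{r,I(X;Y)\}$.

### 2.2 Maximal Correlation

Write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$, using the Frobenius norm for matrices. The maximal correlation $\rho\in[0,1]$ is the least constant such that every square-integrable $U=U(Y)$ satisfies
$$\|\mathbb E[U\mid X]-\mathbb EU\|_2\le\rho\,\|U-\mathbb EU\|_2. \tag{1}$$
The constant is the same for scalar, vector and matrix functions. For any $Z=Z(X)$ it follows that
$$|\mathbb E\langle Z,U-\mathbb EU\rangle|\le\rho\|Z\|_2\|U-\mathbb EU\|_2,\qquad \|U-Z\|_2^2\ge(1-\rho^2)\|U-\mathbb EU\|_2^2. \tag{2}$$

### 2.3 Chains with Bounded Branching

Let $\mathcal P_{n,\Delta}$ be the set of doubly stochastic $n\times n$ matrices with at most $\Delta$ nonzero entries per row. Given $P\in\mathcal P_{n,\Delta}$, take $X$ uniform and $Y\sim P(X,\cdot)$. Then $Y$ is uniform and $I(X;Y)\ge\log(n/\Delta)$.

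Marcus, Spielman and Srivastava (2018) proved that for all $n$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph, with $n$ vertices per side, whose nontrivial eigenvalues have modulus at most $2\sqrt{\Delta-1}$. Dividing its biadjacency matrix by $\Delta$ gives
$$P_\star\in\mathcal P_{n,\Delta}\quad\text{with}\quad\rho^2\le4/\Delta. \tag{3}$$
For $\Delta\le2$, every member of $\mathcal P_{n,\Delta}$ satisfies (3).

## 3 Main Results

### 3.1 Motivation

A Gaussian predictor sees only the first two conditional moments of $F$. Suppose that the encoder gives each of $n$ futures its own coordinate. To make a future recognizable against unit noise, it must raise the second moment of that coordinate by about $2\log n$. A history with $\Delta$ equally likely futures then sees $\Delta$ coordinates, each inflated by about $2\log n/\Delta$.

If $\Delta\ll\log n$, the inflation is large and a learned variance captures almost everything. If $\log n\ll\Delta\ll n$, each coordinate contributes about $(\log n/\Delta)^2$ nats, for a total of $\log^2n/\Delta$. The difficulty is to show that, on an expander, no other encoder does substantially better, including encoders that spread the futures over many different scales.

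### 3.2 Spectral Ceilings for Gaussian Predictors

**Theorem 1.** *Let $(X,Y)$ have maximal correlation $\rho$, and let $F\in\mathbb R^d$ be any encoder with rate $0<r<\infty$.*

*(a) Every constant predictor has $\mathcal B\le\rho^2r$.*

*(b) Every diagonal predictor has $\mathcal B\le C\rho^2r\log(e+d/r)$, where $C$ is universal.*

*(c) If every value of $Y$ has probability at least $1/n$, with $n\ge2$, then every full predictor has*
$$\mathcal B\le24\rho^2r\log(en).$$

*Proof:* Appendix B.1.

Part (a) is an elementary baseline, and the substance lies in (b) and (c). Their proof clips the conditional moment matrices in a suitably chosen basis. It then shows that conditioning on $X$ contracts the log-determinant divergence of the clipped matrices, by a factor independent of their size.

These ceilings come from the Gaussian form of the predictor. With $I(F;X)$ in place of $\mathcal B$, all three fail on the chain (3) with $\Delta=\lfloor\log^3n\rfloor$ and a lossless encoder.

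### 3.3 Encoders That Attain the Ceilings

For a given predictor type, let $\mathcal B^*(P,d)$ be the supremum of $\mathcal B$ over all encoders into $\mathbb R^d$ and all predictors of that type.

**Theorem 2.** *Let $n=2^m\ge4$, $1\le\Delta\le n/2$ and $d\ge m$. Then*
$$\inf_{P\in\mathcal P_{n,\Delta}}\mathcal B^*(P,d)\asymp\min\Big\{1,\frac w\Delta\Big\}\log n,\qquad
w=\begin{cases}1&\text{(constant)},\\[2pt] \log\Big(e+\dfrac{\min\{d,n\}}{\log n}\Big)&\text{(diagonal)},\\[6pt] \log n&\text{(full)}.\end{cases}$$
*The single chain $P_\star$ gives the upper bound for all three types and all $d$. The lower bounds use encoders for which $F$ is exactly standard Gaussian and determines $Y$.*

*Proof:* Appendix B.2.

Thus $w$ is the order of the branching that a predictor type can tolerate. Applied to $P_\star$, the lower bounds show that each ceiling of Theorem 1, capped at $r$, has the right order at $r=\log n$ (for $d\le n$ in part (b)). Because the encoders are lossless, the lower bounds remain valid when the same encoder must be applied to $X$ and to $Y$.

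## 4 Consequences for DT-JEPA

**RQ1: Does the variational bound have a converse?** Ni et al. (2026) use the history window $\tau_{t-K+1:t}$, which contains $a_{t-1}$, and the future window $\tau_{t:t+K-1}$, which contains $a_t$. Their behavior policy may depend on the history. In this setting there is no converse.

**Corollary 1.** *For every large $n$ there are a one-state MDP and a behavior policy depending only on the previous action such that, for every $K\ge2$,*
$$I(\tau_{t-K+1:t};\tau_{\ge t})\ge\log n-3\log\log n,\qquad\text{while}\qquad\mathcal B\lesssim1/\log n$$
*for all history encoders, target encoders, latent dimensions and Gaussian predictors.*

If the target is normalized to be standard Gaussian, a predictor that ignores the history is therefore within $O(1/\log n)$ of the optimal loss.

**RQ2: When can a better encoder close the gap?** The threshold is logarithmic branching.

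**Corollary 2.** *Let $n\to\infty$ with $\Delta=n^{o(1)}$, so that $I(X;Y)=(1-o(1))\log n$ on $\mathcal P_{n,\Delta}$.*

*(i) If $\Delta=o(\log n)$, every $P\in\mathcal P_{n,\Delta}$ admits an encoder into $\mathbb R^n$ and a diagonal predictor with $\mathcal B=(1-o(1))I(X;Y)$.*

*(ii) On $P_\star$, the supremum of $\mathcal B$ over all dimensions, encoders and Gaussian predictors is $o(I(X;Y))$ if $\Delta=\omega(\log n)$. It is $o(1)$ if $\Delta=\omega(\log^2n)$.*

Both corollaries are proved in Appendix B.3.

**RQ3: What does a learned variance buy?** In the setting of Theorem 2, it multiplies the worst-case optimum by $\Theta(\min\{\Delta,w\})$. A full covariance reaches its best order already at $d=\log_2n$. When $\Delta\ge\log n$, a diagonal covariance needs $d=n^{\Omega(1)}$ to match that order.

**Shared states.** If both windows contain a nonconstant state $s_t$, then $\rho=1$, since an encoder can copy $s_t$. For finite state spaces we have $\mathcal B=I(F;s_t)+\sum_s\Pr(s_t=s)\mathcal B_s$, where $\mathcal B_s$ is the bound computed conditionally on $s_t=s$. Theorem 1 applies to each $\mathcal B_s$, so it limits what is certified beyond the copied state.

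## 5 Conclusion

Maximal correlation limits how far better encoders can improve the Gaussian variational bound. Learning the covariance raises the limit by a logarithmic factor, whose worst-case order Theorem 2 determines. These results concern the population value of the bound. They do not bound downstream returns, and they do not cover mixture predictors.

## A Related Work

### A.1 Limits of Variational Information Bounds

Painsky and Tishby (2017) optimize a Gaussian information bound over transformations with Gaussian marginals, and control the optimum by the nonlinear canonical correlations $\rho_i$. The idea of limiting such a bound spectrally is theirs. The resulting quantity, $-\frac12\sum_{i\le d}\log(1-\rho_i^2)$, is at least $(n/\Delta-1)/2$ on $\mathcal P_{n,\Delta}$ when $d=n$. It is thus vacuous in the regime of Corollary 2, and it does not cover history-dependent variances.

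McAllester and Stratos (2020) prove a ceiling caused by finite samples, whereas ours holds with unlimited data. Xu et al. (2020) define information relative to a predictor family for a given target, whereas we also optimize the target.

### A.2 Maximal Correlation and Contraction Inequalities

Erkip and Cover (1998) claimed that $I(F;X)\le\rho^2I(F;Y)$, and Anantharam et al. (2013) refuted the claim. Theorem 1 shows that it does hold for the Gaussian variational bound: exactly for constant covariance, and up to necessary logarithmic factors otherwise.

Several of our tools adapt classical ideas. Lemma 1 is the estimating equation of a Huber-type scatter estimator (Maronna, 1976). Lemma 2 uses the double eigenbasis expansion behind Klein's inequality. Lemma 3 is in the spirit of nonlinear spectral gaps (Mendel and Naor, 2014), and its treatment of small eigenvalues was suggested by Tanner's (1984) expansion bound.

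### A.3 Failures of JEPA Objectives

Chen (2026) and Xu (2026) construct squared-error JEPA objectives whose optima discard a task variable or retain nuisance variation. Those results concern which features are selected, whereas ours bound the value of the likelihood objective for every encoder. Huang (2026b) and Song et al. (2026) propose multimodal predictors for branching futures. Corollary 2 identifies how much branching forces such a change of predictor.

## B Proofs

### B.1 Proof of Theorem 1

We may assume $\mathcal B>0$. Then $\rho>0$, since $\rho=0$ makes $X$ and $F$ independent.

#### Part (a)

Put $\Sigma=\operatorname{Cov}F$, $\Sigma'=\mathbb E\operatorname{Cov}(F\mid X)$ and $\Sigma''=\mathbb E\operatorname{Cov}(F\mid Y)$. Applying (1) to linear functionals of $\mathbb E[F\mid Y]$ gives $\Sigma-\Sigma'\preceq\rho^2(\Sigma-\Sigma'')$, that is, $\Sigma'\succeq(1-\rho^2)\Sigma+\rho^2\Sigma''$.

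The best constant predictor has loss $\frac12\log\det(2\pi e\Sigma')$. By concavity of $\log\det$ and the maximum-entropy property of Gaussians, this loss is at least $(1-\rho^2)h(F)+\rho^2h(F\mid Y)=h(F)-\rho^2r$. ∎

#### Three matrix lemmas

Scalar functions act on symmetric matrices through their eigenvalues. Define
$$k(z)=e^z-1-z,\qquad g(u)=u-\log(1+u)=u^2\int_0^1\frac{s\,ds}{1+su}. \tag{4}$$
For positive definite $M,N$, let
$$\mathsf D(M,N)=\tfrac12\big[\operatorname{tr}(MN^{-1}-\mathrm{Id})-\log\det(MN^{-1})\big].$$
This equals $\mathrm{KL}(\mathcal N(0,M)\|\mathcal N(0,N))$ and is invariant under a common congruence. Since $\mathsf D(M,\mathrm{Id})=\frac12\operatorname{tr}g(M-\mathrm{Id})$, formula (4) gives
$$\|M-\mathrm{Id}\|^2\le4t\,\mathsf D(M,\mathrm{Id})\qquad\text{if }M\preceq t\,\mathrm{Id}\text{ and }t\ge1. \tag{5}$$
For a clipping level $L>1$, write $\hat M=\min(M,L)$ and $\check M=\max(M/L,1)$.

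**Lemma 1 (centering).** *If a random positive definite matrix $M$ takes finitely many values, there is an invertible lower triangular $W$ with $\mathbb E\min(WMW^\top,L)=\mathrm{Id}$.*

*Proof.* Let $\psi(\lambda)=\int_1^\lambda(\min(s,L)-1)\,ds/s$. This function is $C^1$ and nonnegative, and it tends to infinity at $0$ and at $\infty$. Hence $\mathbb E\operatorname{tr}\psi(WMW^\top)$ attains its minimum over invertible $W$. Differentiating along $(\mathrm{Id}+\epsilon Z)W$ at a minimizer gives
$$\operatorname{tr}\big[(\mathbb E\min(WMW^\top,L)-\mathrm{Id})Z\big]=0\quad\text{for all }Z.$$
The resulting identity survives left multiplication of $W$ by an orthogonal matrix, so $W$ can be made lower triangular. ∎

**Lemma 2 (splitting).** $\mathsf D(M,N)\ge\mathsf D(\hat M,\hat N)+\mathsf D(\check M,\check N)$.

*Proof.* If $(\lambda_i,e_i)$ and $(\tau_j,f_j)$ are the eigenpairs of $M$ and $N$, then
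$$\mathsf D(M,N)=\tfrac12\sum_{i,j}\langle e_i,f_j\rangle^2\,k(\log\lambda_i-\log\tau_j).$$
The other two divergences have the same expansion with the same weights. Each argument above splits as $z+z'$, where $z=\log(\hat\lambda_i/\hat\tau_j)$ and $z'=\log(\check\lambda_i/\check\tau_j)$. Both clipping maps are nondecreasing, so $zz'\ge0$. Therefore $k(z+z')-k(z)-k(z')=(e^z-1)(e^{z'}-1)\ge0$. ∎

**Lemma 3 (contraction).** *Let $M=M(Y)\succ0$ take finitely many values, with $\mathbb EM=\mathrm{Id}$. Put $A=M-\mathrm{Id}$, $V=\|\mathbb EA^2\|_{\rm op}$ and $N=\mathbb E[M\mid X]$. Then*
$$\mathbb E\,\mathsf D(N,\mathrm{Id})\le\rho^2(1+4V)\,\mathbb E\,\mathsf D(M,\mathrm{Id})+\tfrac12\rho^2\|A\|_2^2.$$

*Proof.* Let $\sigma(u)=u^{-1/2}-u^{1/2}$. For a random positive definite matrix $M'$ with mean $\mathrm{Id}$, put
$$\chi(M')=\mathbb E\operatorname{tr}(M'^{-1}-\mathrm{Id})=\|\sigma(M')\|_2^2.$$
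We first compare $\chi(N)$ with $\chi(M)$. Let $\Phi=\sigma(N)\mathbf 1\{N<1/2\}\succeq0$, $\bar\Phi=\mathbb E\Phi$ and $\bar\sigma=\mathbb E\sigma(M)$. Since $\sigma(u)^2\le2(u-1)^2$ for $u\ge1/2$, inequality (1) gives
$$\chi(N)\le\|\Phi\|_2^2+2\rho^2\|A\|_2^2. \tag{6}$$

The matrices $\Phi$ and $N$ commute, and $\Phi\preceq2\Phi(\mathrm{Id}-N)$. Also $\bar\Phi\succeq0$, and $A\bar\Phi$ is a centered function of $Y$ with $\|A\bar\Phi\|_2^2\le V\|\bar\Phi\|^2$. By (2),
$$\|\bar\Phi\|^2\le2\,\mathbb E\operatorname{tr}[\bar\Phi\Phi(\mathrm{Id}-N)]=-2\,\mathbb E\langle\Phi,A\bar\Phi\rangle\le2\rho\sqrt V\,\|\Phi\|_2\|\bar\Phi\|.$$
Thus $\|\bar\Phi\|\le2\rho\sqrt V\|\Phi\|_2$.

The functions $u^{-1/2}$ and $-u^{1/2}$ are operator convex on $(0,\infty)$ (Bhatia, 1997, Chapter V), so $\sigma(N)\preceq\mathbb E[\sigma(M)\mid X]$. Using (2) and then Cauchy–Schwarz,
$$\begin{aligned}\|\Phi\|_2^2=\mathbb E\langle\Phi,\sigma(N)\rangle&\le\mathbb E\langle\Phi,\sigma(M)-\bar\sigma\rangle+\langle\bar\Phi,\bar\sigma\rangle\\&\le\rho\|\Phi\|_2\big(\|\sigma(M)-\bar\sigma\|_2+2\sqrt V\|\bar\sigma\|\big)\le\rho\|\Phi\|_2\sqrt{(1+4V)\chi(M)}.\end{aligned}$$
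Together with (6), this gives
$$\chi(N)\le\rho^2(1+4V)\chi(M)+2\rho^2\|A\|_2^2. \tag{7}$$

Now apply (7) to $M_s=\mathrm{Id}+sA$ for $0<s\le1$. Its parameters are $s^2V\le V$ and $s^2\|A\|_2^2$. Since $-\frac d{ds}\log\det M_s=s^{-1}\operatorname{tr}(M_s^{-1}-\mathrm{Id})$, we have
$$\mathbb E\,\mathsf D(M,\mathrm{Id})=\int_0^1\chi(M_s)\,\frac{ds}{2s},$$
and likewise for $N$. Integrating against $ds/(2s)$ proves the lemma. ∎

#### A common reduction for finite $Y$

Let $p_y$ be the law of $F$ given $Y=y$, and let $\gamma_y$ be the Gaussian with the same mean and covariance. Each $p_y$ has finite entropy, so $\gamma_y$ is nondegenerate. For every Gaussian $\nu$,
$$\mathrm{KL}(p_y\|\nu)=\mathrm{KL}(p_y\|\gamma_y)+\mathrm{KL}(\gamma_y\|\nu). \tag{8}$$
Let $M_y$ and $N_x$ be the second-moment matrices of $(1,F)\in\mathbb R^{d+1}$ under $\gamma_y$ and $q_x$. The Schur complement formula gives $\mathrm{KL}(\gamma_y\|q_x)=\mathsf D(M_y,N_x)$. With $D_0=\mathbb E\,\mathrm{KL}(p_Y\|\gamma_Y)$, we obtain
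$$r-\mathcal B=\mathbb E\,\mathrm{KL}(p_Y\|q_X)=D_0+\mathbb E\,\mathsf D(M_Y,N_X).$$

Fix $L>1$, take $W$ from Lemma 1 for $M_Y$, and apply this congruence to all $M_y$ and $N_x$. Since $W$ is lower triangular, it maps $(1,F)$ to $(\omega,F')$, where $\omega\ne0$ is a constant and $F'$ is an invertible affine image of $F$. Rename $F'$ as $F$ and transport the predictor. This leaves $r$, $\mathcal B$ and $D_0$ unchanged. Now $M_y$ is the second-moment matrix of $(\omega,F)$, we have $\mathbb E\hat M_Y=\mathrm{Id}$, and
$$\mathrm{KL}(\gamma_y\|\mathcal N(0,\mathrm{Id}))=\mathsf D(M_y,\mathrm{Id})-\tfrac12g(\omega^2-1)\le\mathsf D(M_y,\mathrm{Id}). \tag{9}$$

Define
$$D_Y=\mathbb E\,\mathsf D(\hat M_Y,\mathrm{Id}),\qquad D_X=\mathbb E\,\mathsf D(\mathbb E[\hat M_Y\mid X],\mathrm{Id}),\qquad D_{\rm out}=\mathbb E\,\mathsf D(\check M_Y,\check N_X).$$
Over positive definite functions $Z(X)$, the quantity $\mathbb E\,\mathsf D(\hat M_Y,Z)$ is minimized by $Z=\mathbb E[\hat M_Y\mid X]$, with value $D_Y-D_X$. Lemma 2 therefore yields
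$$r-\mathcal B\ge D_0+D_Y-D_X+D_{\rm out}. \tag{10}$$
Since $\mathbb E\hat M_Y^2\preceq L\,\mathrm{Id}$, Lemma 3 applies to $\hat M_Y$ with $V\le L-1$. Combined with (5), it gives
$$D_X\le6\rho^2L\,D_Y. \tag{11}$$

We also need an upper bound on $r$. Take a label $J=J(Y)\in\{0,1,2,\dots\}$, Gaussians $\nu_j$ and real numbers $c_j$. Then
$$r\le D_0+\mathbb E\big[\mathrm{KL}(\gamma_Y\|\nu_J)+c_J\mathbf 1_{J\ne0}\big]+\sum_{j\ne0:\ \Pr(J=j)>0}e^{-c_j}. \tag{12}$$
Indeed, $r\le H(J)+I(F;Y\mid J)\le H(J)+\mathbb E\,\mathrm{KL}(p_Y\|\nu_J)$. Expand the last term by (8). Bound each term of $H(J)$ by $p\log(1/p)\le cp+e^{-c}-p$, taking $c=c_j$ for $j\ne0$ and $c=0$ for $j=0$.

#### Part (c)

Take $L=4\log(en)$. For $n\ge2$ this satisfies $\frac12(L-1-\log L)\ge\log(en)$.

Number the values of $Y$ from $1$. If $M_y\preceq L\,\mathrm{Id}$, set $J(y)=0$, with $\nu_0=\mathcal N(0,\mathrm{Id})$. Otherwise set $J(y)=y$, $\nu_y=\gamma_y$ and $c_y=-\log\Pr(Y=y)\le\log n$.

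By (9), a value of the first kind contributes at most $\Pr(Y=y)\,\mathsf D(\hat M_y,\mathrm{Id})$ to (12). A value of the second kind contributes at most $\Pr(Y=y)\log(en)$. This obeys the same bound, because $\hat M_y$ then has the eigenvalue $L$. Hence $r\le D_0+D_Y$.

If $6\rho^2L\le1$, then (10) and (11) give
$$r-\mathcal B\ge(1-6\rho^2L)(D_0+D_Y)\ge(1-6\rho^2L)\,r.$$
If $6\rho^2L>1$, use $\mathcal B\le r$. In both cases $\mathcal B\le6\rho^2Lr$. ∎

#### The scalar estimate

**Lemma 4.** *There is a universal $C_2$ such that, for $d=1$, any $Y$ with $r<\infty$, and all $\ell\ge40$,*
$$\mathcal B\le C_2\rho^2(\ell r+e^{-\ell/8}).$$

*Proof.* Assume first that $Y$ is finite. Use the reduction above with a level $L\ge\ell$ satisfying $12\rho^2L\le1$, to be chosen in Step 4. By (10) and (11), $D_Y\le2r$. Let $\lambda\ge\lambda'$ be the eigenvalues of the $2\times2$ matrix $M_Y$. Put $\hat\lambda=\min(\lambda,L)$ and $S=\log(\lambda/\hat\lambda)$.

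*Step 1: the clipped part.* Let $T=\log\lambda_{\max}(\check N_X)\ge0$. The ratio $e^{S-T}$ lies between the extreme eigenvalues of $\check M_Y\check N_X^{-1}$. The function $k$ is convex and nonnegative. It also satisfies $k(z)\ge z^2/(2+|z|)$, which for $z=-u<0$ is the inequality $e^{-u}\ge(2-u)/(2+u)$. Therefore
$$2\,\mathsf D(\check M_Y,\check N_X)\ge k(S-T)\ge\frac{(S-T)^2}{2+S+T}\ge\big(\sqrt{1+S}-\sqrt{1+T}\big)^2.$$
Since $\mathbb E\hat\lambda\le2$, the variable $U=\sqrt{1+S}-1$ is nonzero with probability at most $2/L\le1/20$. Hence $\operatorname{Var}U\ge\frac{19}{20}\mathbb EU^2$. As $\rho^2\le1/480$, inequality (2) gives $D_{\rm out}\ge\frac14\mathbb EU^2$. Finally $U^2\ge(S-1)/2$, so
$$\tfrac18\,\mathbb ES\le D_{\rm out}+\tfrac18\Pr(\lambda>L). \tag{13}$$

*Step 2: a tail bound for $\lambda$.* Some $y$ has $\operatorname{tr}\hat M_y\le2$. That matrix is unclipped, so $\omega^2\le2$.

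Fix $t\in[40,L]$. In (12), take $J=0$ if $\lambda\le t$ and $J=\lceil\log\lambda\rceil$ otherwise, with $\nu_j=\mathcal N(0,e^j)$ and $c_j=t/4+j/8$. The last sum in (12) is then at most $8e^{-t/4}$.

On $\{\lambda\le t\}$ we use (9). On $\{\lambda>t\}$ we have $\mathbb E[F^2\mid Y]\le\lambda\le e^J\le e\lambda$ and $\operatorname{Var}(F\mid Y)=\lambda\lambda'/\omega^2$. On this event,
$$\begin{aligned}\mathrm{KL}(\gamma_Y\|\nu_J)&\le\tfrac12\log(2e/\lambda'),\\ \mathsf D(\hat M_Y,\mathrm{Id})&\ge\tfrac12\big(\hat\lambda-2-\log\hat\lambda-\log\lambda'\big),\\ c_J&\le\hat\lambda/4+(1+\log\hat\lambda+S)/8.\end{aligned}$$
Combining these three bounds and using $\hat\lambda\ge40$,
$$\mathrm{KL}(\gamma_Y\|\nu_J)+c_J-\mathsf D(\hat M_Y,\mathrm{Id})-\frac{S-1}8\le-\frac{\hat\lambda}4+\frac58\log\hat\lambda+2.1\le-\frac{\hat\lambda}8.$$
By (13), $\frac18\mathbb E[(S-1)\mathbf 1_{\lambda>t}]\le D_{\rm out}$. Substituting into (12) gives
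$$\tfrac18\,\mathbb E[\hat\lambda\mathbf 1_{\lambda>t}]\le D_0+D_Y+D_{\rm out}-r+8e^{-t/4}.$$
Put $\delta=D_0+D_Y+D_{\rm out}-r+8e^{-L/4}$. The case $t=L$ shows that $\delta\ge0$. The last display and (10) now give
$$\mathbb E[\hat\lambda\mathbf 1_{\lambda>t}]\le8\delta+64e^{-t/4}\quad(40\le t\le L),\qquad\mathcal B\le D_X-\delta+8e^{-L/4}. \tag{14}$$

*Step 3: an improved contraction.* Integrating the tail bound,
$$\mathbb E[\hat\lambda^2\mathbf 1_{\lambda>t}]=t\,\mathbb E[\hat\lambda\mathbf 1_{\lambda>t}]+\int_t^L\mathbb E[\hat\lambda\mathbf 1_{\lambda>s}]\,ds\le8L\delta+64(t+4)e^{-t/4}.$$
Let $A=\hat M_Y-\mathrm{Id}$. On $\{\lambda>t\}$ we have $\|A\|^2\le2\hat\lambda^2$. On the complement, $\|A\|^2\le\min\{2t^2,\,4t\,\mathsf D(\hat M_Y,\mathrm{Id})\}$ by (5). The choices $t=40$ and $t=\ell$ give, respectively,
$$V\le\|A\|_2^2\lesssim1+L\delta,\qquad\|A\|_2^2\lesssim\ell r+L\delta+e^{-\ell/8}.$$
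By Lemma 3 and $D_Y\le2r$, there is a universal $C_1\ge12$ with
$$D_X\le C_1\rho^2\big[\ell r+e^{-\ell/8}+(1+r)L\delta\big]. \tag{15}$$

*Step 4: the choice of $L$.* If $C_1\rho^2\ell>1/2$, the lemma follows from $\mathcal B\le r$. Assume the opposite, and put $L_*=1/(C_1\rho^2(1+r))$. Both choices below satisfy $L\ge\ell$ and $12\rho^2L\le1$.

If $L_*\ge\ell$, take $L=L_*$. The terms in $\delta$ cancel between (14) and (15). The remaining term satisfies
$$e^{-L/4}\le(8/L)\,e^{-\ell/8}=8C_1\rho^2(1+r)e^{-\ell/8},$$
and the lemma follows.

If $L_*<\ell$, then $C_1\rho^2\ell r>1/2$. Take $L=\ell$. By (11) and (14),
$$\mathcal B\le12\rho^2\ell r+8e^{-10}\le(12+C_1)\rho^2\ell r.$$

*Step 5: general $Y$.* Return to the original matrices $M_Y=\mathbb E[(1,F)(1,F)^\top\mid Y]$. The best predictor matches the conditional moments given $X$, and its value is
$$h(F)-\tfrac12\log(2\pi e\operatorname{Var}F)+\mathbb E\,\mathsf D(\mathbb E[M_Y\mid X],\mathbb EM_Y). \tag{16}$$
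Let $Y_i$ be successively finer finite quantizations that generate $\sigma(Y)$. Draw $F^{(i)}$ from the law of $F$ given $Y_i$, conditionally independently of $X$. Then $F^{(i)}$ has the same marginal as $F$, and neither the rate nor the maximal correlation increases.

By martingale convergence, $\mathbb E[M_Y\mid Y_i]\to M_Y$ in $L^1$. Their conditional expectations given $X$ therefore converge almost surely along a subsequence. Since $\mathsf D\ge0$, Fatou's lemma applied to (16) transfers the bound from $F^{(i)}$ to $F$. ∎

#### Part (b)

Put $\ell=40+8\log(1+d/r)$, $\kappa=C_2\rho^2\ell$ and $\epsilon=C_2\rho^2e^{-\ell/8}$. If $\kappa>1$, then $\mathcal B\le r\le\kappa r$.

Otherwise, write the diagonal predictor as a product of scalar Gaussians $q_{x,i}$. Lemma 4 for the coordinate $F_i$ reads
$$\mathbb E\log q_{X,i}(F_i)\le-(1-\kappa)h(F_i)-\kappa h(F_i\mid Y)+\epsilon.$$
Sum over $i$, and use $\sum_ih(F_i)\ge h(F)$ and $\sum_ih(F_i\mid Y)\ge h(F\mid Y)$. This gives $\mathcal B\le\kappa r+d\epsilon$. Since $de^{-\ell/8}\le r$, in both cases $\mathcal B\le C_2\rho^2(\ell+1)r\lesssim\rho^2r\log(e+d/r)$. ∎

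### B.2 Proof of Theorem 2

#### Upper bounds

Take $P_\star$ from (3). Every encoder has $\mathcal B\le r\le\log n$, and the three bounds of Theorem 1 increase with $r$. Parts (a) and (c) give the constant and full cases. In the diagonal case, use part (b) if $d\le n$. If $d>n$, use part (c), noting that $\log(e+n/\log n)\asymp\log n$.

#### A family of encoders

Fix $P\in\mathcal P_{n,\Delta}$. Partition $\mathbb R^d$ into $n$ cells of equal standard Gaussian measure. Let $\pi$ be a bijection from symbols to cells. Given $Y=y$, draw $F$ from $\mathcal N(0,\mathrm{Id})$ conditioned on the cell $\pi(y)$. Then $F$ is standard Gaussian and determines $Y$.

Let $b_v$ be the mean of cell $v$. Let $\mathrm{Id}+A_v$ be its second-moment matrix, or the diagonal of that matrix when the predictor is diagonal. Then $\sum_vb_v=0$ and $\sum_vA_v=0$. Put $\bar b_x=\sum_yP(x,y)b_{\pi(y)}$, and define $\bar A_x$ in the same way. Direct calculation gives
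$$\begin{aligned}\mathcal B&=\tfrac12\mathbb E\|\bar b_X\|^2&&\text{for }q_x=\mathcal N(\bar b_x,\mathrm{Id}),\\ \mathcal B&=\tfrac12\mathbb E\operatorname{tr}g(\bar A_X)&&\text{for }q_x=\mathcal N(0,\mathrm{Id}+\bar A_x).\end{aligned} \tag{17}$$

Choose $\pi$ uniformly at random. For fixed $x$, the averages of $\|\bar b_x\|^2$ and $\operatorname{tr}g(\bar A_x)$ over $\pi$ are convex symmetric functions of the row $P(x,\cdot)$. They do not increase if the row is replaced by the uniform distribution on a $\Delta$-set containing its support. It therefore suffices to study the means $\bar b$ and $\bar A$ of $\Delta$ cells sampled without replacement.

Put $\zeta=\frac{n-\Delta}{\Delta(n-1)}\ge\frac1{2\Delta}$ and $Q_i=\frac1n\sum_v\operatorname{tr}A_v^i$. Suppose that $A_v\preceq\Lambda\,\mathrm{Id}$ for all $v$, with $\Lambda\ge0$. For distinct random cells $u,v,v'$, the relation $\sum_vA_v=0$ gives
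$$\mathbb E\operatorname{tr}(A_uA_v)=-\frac{Q_2}{n-1},\qquad\mathbb E\operatorname{tr}(A_u^2A_v)=-\frac{Q_3}{n-1},\qquad\mathbb E\operatorname{tr}(A_uA_vA_{v'})=\frac{2Q_3}{(n-1)(n-2)}.$$
Expanding the powers of $\bar A$ and using $Q_3\le\Lambda Q_2$,
$$\mathbb E\operatorname{tr}\bar A^2=\zeta Q_2,\qquad\mathbb E\operatorname{tr}\bar A^3=\zeta Q_3\,\frac{n-2\Delta}{\Delta(n-2)}\le\zeta Q_2\,\frac\Lambda\Delta.$$
In the same way, $\mathbb E\|\bar b\|^2=\frac\zeta n\sum_v\|b_v\|^2$.

Jensen's inequality in (4) gives $g(u)\ge u^2/(2+4u/3)$ for $u>-1$. By Cauchy–Schwarz,
$$\tfrac12\mathbb E\operatorname{tr}g(\bar A)\ge\frac{(\mathbb E\operatorname{tr}\bar A^2)^2}{4\big(\mathbb E\operatorname{tr}\bar A^2+\frac23\mathbb E\operatorname{tr}\bar A^3\big)}\ge\frac{Q_2}{8(\Delta+\Lambda)}. \tag{18}$$
Some $\pi$ does at least as well as the average. It remains to choose the cells. Coordinates not mentioned below are unconstrained and contribute zero to $b_v$ and $A_v$.

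#### Constant covariance

Use the orthants $v\in\{\pm1\}^m$ of the first $m$ coordinates. Then $b_v=\sqrt{2/\pi}\,v$, where $\pi$ now denotes the number. The first line of (17) gives $\mathcal B\gtrsim m/\Delta$.

#### Full covariance

For the same orthants, $A_v=\frac2\pi(vv^\top-\mathrm{Id}_m)$. Thus $Q_2=4m(m-1)/\pi^2$, and we may take $\Lambda=m$. By (18), $\mathcal B\gtrsim m^2/(\Delta+m)$.

#### Diagonal covariance

If $\min\{d,n\}<4m$, then $w\asymp1$. The constant construction suffices, since its covariance is diagonal.

Otherwise put $j=\lfloor\log_2(\min\{d,n\}/m)\rfloor$, so that $2\le j\le m$ and $j\asymp w$. Take $\lfloor m/j\rfloor$ blocks of $2^j$ coordinates, and partition each block by the position of its largest coordinate. Encode each of the remaining $m-j\lfloor m/j\rfloor$ bits by the sign of one further coordinate. This gives $2^m$ cells of equal measure and uses at most $m2^j\le d$ coordinates.

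For independent standard normals $Z_i$, let
$$\alpha_b=\mathbb E\Big[\big(\max_{i\le b}Z_i\big)^2\Big]-1.$$
The standard facts $\mathbb E\max_{i\le4}Z_i>1$ and $\alpha_b\sim2\log b$ show that $\alpha_b\asymp\log b$ for $b\ge4$.

Take $b=2^j$. In each block, $A_v$ has one entry $\alpha_b$ and $b-1$ entries $-\alpha_b/(b-1)$. Hence $Q_2\ge\lfloor m/j\rfloor\alpha_b^2\gtrsim mj$, and we may take $\Lambda=\alpha_b\lesssim j$. By (18), $\mathcal B\gtrsim mj/(\Delta+j)$.

In all three cases, $\mathcal B\gtrsim\min\{1,w/\Delta\}\log n$. ∎

### B.3 Proofs of the Corollaries

**Corollary 1.** Let $\Delta=\lfloor\log^3n\rfloor$, and let $(y_t)$ be the stationary chain with transition matrix $P_\star$. The MDP has a single state. Its actions are $a_t=(y_t,\xi_t)$, where the $\xi_t$ are independent and uniform on $[0,1]$. The noise $\xi_t$ allows deterministic encoders to produce representations with densities.

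Let $X$ be the history window and put $Y=y_t$. Then $I(X;\tau_{\ge t})\ge I(y_{t-1};y_t)\ge\log(n/\Delta)$.

Given $y_t$, the whole future trajectory is independent of $X$. Every representation of the future window is therefore an encoder of $Y$ in the sense of Section 2.1. The law of $Y$ given $X$ depends only on $y_{t-1}$, so $\rho^2\le4/\Delta$. Theorem 1(c) gives
$$\mathcal B\le96\log n\,\log(en)/\Delta\lesssim1/\log n.\qquad∎$$

**Corollary 2.** Part (ii) follows from the same estimate $\mathcal B\le96\log n\log(en)/\Delta$.

For part (i), partition $\mathbb R^n$ by the position of the largest coordinate, and assign cell $y$ to symbol $y$. The $y$-th diagonal entry of $\bar A_x$ is $\alpha'(P(x,y)-1/n)$, where $\alpha'=\frac n{n-1}\alpha_n\sim2\log n$. Apply Jensen's inequality on a $\Delta$-set containing the support of $P(x,\cdot)$, and use $g\ge0$ elsewhere. Then (17) gives
$$\mathcal B\ge\frac\Delta2\,g\Big(\alpha'\Big(\frac1\Delta-\frac1n\Big)\Big).$$
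If $\Delta=o(\log n)$, the argument of $g$ tends to infinity. Since $g(u)\sim u$ as $u\to\infty$, we get $\mathcal B\ge(1-o(1))\log n$. Together with $\mathcal B\le I(X;Y)\le\log n$, this proves the claim. ∎
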